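# On the numerical stability of constructing block-symmetric linearizations in orthogonal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two recurrences of equal complexity compute the pencils in the double ansatz space $\mathbb{DM}(P)$ of a degree $k$ matrix polynomial given in a three-term basis. One computes a block triangle and copies it, the other computes complete block rows. Both are analyzed in the standard model of floating point arithmetic with unit roundoff $u$. The first is shown to return a block-symmetric pencil within relative distance $62u$ of the ansatz space $\mathbb M_1(P)$, for every degree, size and basis. For orthonormal bases on the real line, its forward error is at most an absolute constant times $u$ times the worst-case condition number of the problem. This condition number is determined up to a factor of four. It has order $k^2$ for Jacobi and Laguerre polynomials and order $k$ for Hermite polynomials. In orthonormal bases the second recurrence amplifies local errors by a factor governed by the smallest Gauss weight. Up to subexponential terms, this factor is $e^{k}$ for Hermite and $e^{2k}$ for Laguerre polynomials.

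## 1. Introduction

The double ansatz space introduced in [12] is a standard source of block-symmetric linearizations [9]. Faßbender and Saltenberger [5] studied its counterpart $\mathbb{DM}(P)$ for bases with a three-term recurrence. In such bases the blocks of a pencil cannot be read off from the coefficients of $P(\lambda)$ and have to be computed. Two algorithms do this in $\mathcal O(k^2n^2)$ operations. The one in [5, Sec. 7] computes a block triangle and fills in the rest by block-symmetry. The one of Nakatsukasa, Noferini and Townsend [14, Sec. 7] solves a Sylvester equation block row by block row. Their structural similarity is remarked on in [5].

We ask whether the two algorithms also behave alike in floating point arithmetic, and how accurately a pencil in $\mathbb{DM}(P)$ can be computed at all. The answer is that using block-symmetry can separate polynomial from exponential error growth.

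- The algorithm of [5] satisfies both ansatz equations to working precision in every three-term basis (Theorem 1).
- In orthonormal bases its forward error bound matches the worst-case condition number up to an absolute constant (Theorem 2).
- In orthonormal bases the row-wise algorithm loses a factor governed by the smallest Gauss weight (Theorem 3). This is mild for Chebyshev polynomials and exponential for Hermite and Laguerre polynomials.

Our lower bounds concern rounding errors permitted by the standard model. They do not assert that a particular machine commits these errors.

Conditioning and backward errors of linearizations have been studied in [3, 8, 10, 11, 15] and, for $\mathbb{DM}(P)$ in the Chebyshev basis, in [14, Sec. 6]. These works examine perturbations of a given pencil. We know of no error analysis of either construction. We use the bivariate formalism of [14] and the standard analysis of substitution [7, Ch. 8]. A related Sylvester operator for the monomial basis is estimated in [3], and instabilities of the scalar three-term recurrence are discussed in [6].

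Section 2 fixes the notation. Sections 3 and 4 treat the block-symmetric recurrence, and Section 5 the row-wise one. Other bases are considered in Section 6, and Section 7 concludes.

## 2. Preliminaries and Basic Notation

Let $\phi_{-1}=0$, $\phi_0=1$ and
$$\lambda\phi_j(\lambda)=\alpha_j\phi_{j+1}(\lambda)+\beta_j\phi_j(\lambda)+\gamma_j\phi_{j-1}(\lambda)$$
with real coefficients and $\alpha_j\ne0$. Let $P(\lambda)=\sum_{j=0}^kP_j\phi_j(\lambda)$ have degree $k\ge2$ and coefficients in $\mathbb R^{n\times n}$. Regularity is not assumed.

Put $\Phi_k=[\phi_{k-1}\,\cdots\,\phi_0]^T$. The spaces $\mathbb M_1(P)$ and $\mathbb M_2(P)$ consist of the pencils $\mathcal L(\lambda)=\lambda X+Y$ with
$$\mathcal L(\lambda)(\Phi_k(\lambda)\otimes I_n)=v\otimes P(\lambda)\quad\text{and}\quad(\Phi_k(\lambda)^T\otimes I_n)\mathcal L(\lambda)=v^T\otimes P(\lambda),$$
respectively, for some $v\in\mathbb R^k$. Their intersection $\mathbb{DM}(P)$ contains exactly one pencil $\mathcal L_{P,v}$ for each $v$, and this pencil is block-symmetric [5, Thm. 6, Cor. 7].

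We number blocks by degree. Thus $X_{ij}$, $0\le i,j\le k-1$, is the block in position $(k-i,k-j)$, and $w=(w_0,\dots,w_{k-1})^T$ with $w_i=v_{k-i}$. Terms with an index out of range are omitted. We regard $X$, $Y$ and the column $p=(P_j)_{j=0}^k$ as arrays with entries in $\mathbb R^{n\times n}$, and $\mathcal B$ denotes transposition of the array. Two blocks are never multiplied, so the $n^2$ positions within a block do not interact.

Let $M\in\mathbb R^{(k+1)\times k}$ represent multiplication by $\lambda$, so that $M_{j+1,j}=\alpha_j$, $M_{jj}=\beta_j$ and $M_{j-1,j}=\gamma_j$. Let $E$ be $I_k$ with a zero row appended. The two ansatz equations read
$$XM^T+YE^T=wp^{\mathcal B},\qquad MX+EY=pw^T.\tag{1}$$
Define $\mathcal A(Z)=MZE^T-EZM^T$. Eliminating one unknown from (1) gives
$$\mathcal A(X)=C:=p(Ew)^T-(Ew)p^{\mathcal B},\qquad \mathcal A(Y)=C':=(Mw)p^{\mathcal B}-p(Mw)^T.\tag{2}$$

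As in [14], we identify an array $Z$ with $Z(x,y)=\sum Z_{ij}\phi_i(x)\phi_j(y)$, and a coefficient vector with its polynomial. Then $\mathcal A$ is multiplication by $x-y$. Equations (2) define $\mathcal L_{P,v}$ also when $P_k=0$, and it depends linearly on $P$.

Absolute values are taken entrywise. We put
$$\nu=\big\||M|\big\|_2,\qquad \|P\|=\|p\|_F,\qquad \|\lambda X+Y\|=\nu\|X\|_F+\|Y\|_F.$$

In the *standard model* [7] every arithmetic operation has relative error at most $u$. We assume $u\le10^{-3}$ and exclude overflow and underflow. The stored recurrence coefficients may also carry relative errors up to $u$. We write $\epsilon_m=mu/(1-mu)$.

## 3. The Block-Symmetric Recurrence

Solving entry $(i,j)$ of $\mathcal A(X)=C$ for $X_{i,j-1}$ gives, for $j=k,\dots,1$ and $0\le i<j$,
$$X_{i,j-1}=\frac{\alpha_{i-1}X_{i-1,j}+(\beta_i-\beta_j)X_{ij}+\gamma_{i+1}X_{i+1,j}-\gamma_{j+1}X_{i,j+1}+w_iP_j-w_jP_i}{\alpha_{j-1}}.\tag{3}$$
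Up to the grouping of terms, this is the algorithm of [5, Sec. 7]. The constant coefficient follows from (1):
$$Y_{ij}=w_iP_j-\alpha_{j-1}X_{i,j-1}-\beta_jX_{ij}-\gamma_{j+1}X_{i,j+1},\qquad i\le j\le k-1.\tag{4}$$
The other blocks are copies, $X_{ji}=X_{ij}$ and $Y_{ji}=Y_{ij}$. Let $\hat{\mathcal L}(\lambda)=\lambda\hat X+\hat Y$ be the computed pencil, with residuals
$$R=\mathcal A(\hat X)-C,\qquad R_1=\hat XM^T+\hat YE^T-wp^{\mathcal B}.$$
Since $\hat{\mathcal L}$ is block-symmetric, its residual in the second ansatz equation is $R_1^{\mathcal B}$.

**Theorem 1 (Residuals).** *For every three-term basis and all $P$ and $v$,*
$$\|R\|_F\le34u\|\hat{\mathcal L}\|,\qquad \|R_1\|_F\le55u\|\hat{\mathcal L}\|.$$
*Moreover, some $\tilde{\mathcal L}\in\mathbb M_1(P)$ with ansatz vector $v$ satisfies $\|\hat{\mathcal L}-\tilde{\mathcal L}\|\le62u\|\hat{\mathcal L}\|$.*

*Proof.* Put $G=|M||\hat X|E^T+|p|\,|Ew|^T$ and $s=\nu\|\hat X\|_F+\|v\|_2\|P\|$, so that $\|G\|_F\le s$.

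Multiply (3) by $\alpha_{j-1}$. Each term on either side is affected by at most eight rounding errors. Hence
$$|R_{ij}|\le\epsilon_8(G_{ij}+G_{ji})\tag{5}$$
for $i<j$. Now $\hat X$ is exactly block-symmetric, so $R$ is exactly block-skew-symmetric. Therefore (5) also holds for the equations that the algorithm never used, and $\|R\|_F\le2\epsilon_8s$.

From (4), and from (3) with $j=k$, we get $|(R_1)_{ij}|\le\epsilon_5G_{ji}$ for $i\le j\le k$. Block-symmetry of $\hat X$ and $\hat Y$ gives $R=R_1^{\mathcal B}E^T-ER_1$. So $(R_1)_{ij}=(R_1)_{ji}-R_{ij}$ for $j<i\le k-1$. Thus $|(R_1)_{ij}|\le\epsilon_{13}(G_{ij}+G_{ji})$ throughout, and $\|R_1\|_F\le2\epsilon_{13}s$.

By the definition of $R_1$ we have $\|v\|_2\|P\|\le\|\hat{\mathcal L}\|+\|R_1\|_F$. Hence $s\le2\|\hat{\mathcal L}\|+2\epsilon_{13}s$, which gives $s\le2.06\|\hat{\mathcal L}\|$. Both residual bounds follow.

Finally, let $\tilde X$ be $\hat X$ with the blocks $\hat X_{i,k-1}$ replaced by their exact values $w_iP_k/\alpha_{k-1}$, and put $\tilde Y=(wp^{\mathcal B}-\tilde XM^T)E$. Then $\tilde{\mathcal L}=\lambda\tilde X+\tilde Y$ satisfies the first equation in (1). We have $\|\hat X-\tilde X\|_F\le\epsilon_3\|\hat X\|_F$ and
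$$\hat Y-\tilde Y=\big(R_1-(\hat X-\tilde X)M^T\big)E.\tag{6}$$
So $\|\hat{\mathcal L}-\tilde{\mathcal L}\|\le(2\epsilon_3+55u)\|\hat{\mathcal L}\|$. ∎

By [5, Thm. 1], $\tilde{\mathcal L}$ is the product of $[\,v\otimes I_n\ \ \hat B\,]$ with the anchor pencil of $P$, where $\hat B$ consists of the computed block columns of degrees $k-2,\dots,0$. If this matrix is nonsingular, then $\tilde{\mathcal L}$ is a strong linearization of $P$ itself [5, Cor. 2], however inaccurate $\hat B$ may be.

The argument of [8] gives a corresponding statement for eigenpairs.

**Corollary 1.** *Suppose $\hat{\mathcal L}(\lambda_0)q=0$ and $\xi=(v^T\otimes I_n)q\neq0$. Then $(P+\Delta P)(\lambda_0)\xi=0$ for a possibly complex $\Delta P$ of degree at most $k$ with*
$$\|\Delta P\|\le55u\|\hat{\mathcal L}\|\,\|q\|_2/\|\xi\|_2.$$

*Proof.* Let $K=\sum_{j=0}^k|\phi_j(\lambda_0)|^2$ and $r=P(\lambda_0)\xi$. Evaluating the residual $R_1^{\mathcal B}$ at $\lambda_0$ and applying it to $q$ gives $\|r\|_2\le K^{1/2}\|R_1\|_F\|q\|_2$. Take $\Delta P_j=-\overline{\phi_j(\lambda_0)}\,r\xi^*/(K\|\xi\|_2^2)$. ∎

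## 4. Forward Errors in Orthonormal Bases

In this section and the next, the $\phi_j$ are orthonormal for a probability measure $\mu$ on $\mathbb R$ with infinite support. This normalization only fixes how errors are measured, since the entrywise bounds above are invariant under rescaling the basis.

The matrix $J=E^TM$ is now symmetric. Its eigenvalues are the zeros $x_1<\dots<x_k$ of $\phi_k$, and they lie in $[-\nu,\nu]$. Define
$$\tau_k=\min\big\{\|(x-z)f\|_{L^2(\mu)}:\ z\in\mathbb R,\ \deg f<k,\ \|f\|_{L^2(\mu)}=1\big\},\qquad \kappa_k=\frac{\nu}{\tau_k}.$$
Thus $\tau_k$ is the smallest standard deviation of a probability measure $f^2d\mu$ with $\deg f<k$. It also equals $\min_z\sigma_{\min}(M-zE)$, a distance to uncontrollability in the sense of [4]. Clearly $0<\tau_k\le\nu$.

For $v\neq0$, the relative condition number of the linear map $P\mapsto\mathcal L_{P,v}$ is
$$\operatorname{cond}(P,v)=\frac{\|P\|}{\|\mathcal L_{P,v}\|}\ \max_{Q\ne0,\ \deg Q\le k}\frac{\|\mathcal L_{Q,v}\|}{\|Q\|}.$$

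**Theorem 2 (Forward Error and Condition Number).** *In every orthonormal basis:*

1. *$\|\mathcal A(Z)\|_F\ge\tau_k\|Z\|_F$ for all arrays $Z$.*
2. *The pencil computed by (3) and (4) satisfies $\|\hat{\mathcal L}-\mathcal L_{P,v}\|\le125\,u\,\kappa_k\|\hat{\mathcal L}\|$.*
3. *$\kappa_k\le\sup_{P,v}\operatorname{cond}(P,v)\le4\kappa_k$.*

*Proof.* 1. We may take $n=1$. For each fixed $y$, the polynomial $Z(\cdot,y)$ has degree less than $k$. Hence
$$\|\mathcal A(Z)\|_F^2=\iint(x-y)^2Z(x,y)^2\,d\mu(x)\,d\mu(y)\ge\tau_k^2\|Z\|_F^2.$$

2. Since $\mathcal A(\hat X-X)=R$, part 1 gives $\|\hat X-X\|_F\le\|R\|_F/\tau_k$. Identity (6) holds with $X,Y$ in place of $\tilde X,\tilde Y$. By Theorem 1 the error is therefore at most $(68\kappa_k+55)u\|\hat{\mathcal L}\|$.

3. We have $\|C\|_F\le\sqrt2\|v\|_2\|P\|$. Together with part 1 and (1), this yields for all $P$
$$\|v\|_2\|P\|\le\|\mathcal L_{P,v}\|\le(1+2\sqrt2\,\kappa_k)\|v\|_2\|P\|.$$
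The upper bound follows.

For the lower bound, let $(f,z)$ attain $\tau_k$ and take $w=f$. For $P=fI_n$, equations (2) give $X=0$ and $Y=ww^T\otimes I_n$, so $\|\mathcal L_{P,v}\|=\|P\|$. For $Q=(\lambda-z)fI_n$ they give $X=ww^T\otimes I_n$, so $\|\mathcal L_{Q,v}\|\ge\nu\sqrt n$, while $\|Q\|=\tau_k\sqrt n$. Thus $\operatorname{cond}(P,v)\ge\kappa_k$. Polynomials of exact degree $k$ approach this value by continuity. ∎

To estimate $\tau_k$, let $d_k$ be the Markov constant of $\mu$, that is, the norm of differentiation in $L^2(\mu)$ on polynomials of degree at most $k$.

**Proposition 1.** *In every orthonormal basis,*
$$\frac1{2d_k}\le\tau_k\le\frac{\sqrt{2k}}{d_k}\qquad\text{and}\qquad\tau_k\le\frac12\min_\ell\,(x_{\ell+1}-x_\ell).$$
*In particular, $\kappa_k\ge k-1$.*

*Proof.* The first inequality is Heisenberg's commutator argument. If $g=(x-z)f$, then $f=g'-(x-z)f'$. Hence
$$\|f\|^2=\langle g',f\rangle-\langle f',g\rangle\le2d_k\|f\|\|g\|.$$

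Next, let $D_{ij}=\langle\phi_j',\phi_i\rangle$ for $0\le i,j\le k$, and put $N=D^T-D$. The polynomial $N(x,y)$ vanishes for $x=y$, so $N=\mathcal A(Z)$ for some $Z$, and $Z(x,x)=\sum N_{ij}\phi_i'(x)\phi_j(x)$. We integrate and use that $D$ is strictly upper triangular:
$$\|D\|_F^2=\operatorname{tr}Z\le\sqrt k\,\|Z\|_F\le\sqrt k\,\|N\|_F/\tau_k=\sqrt{2k}\,\|D\|_F/\tau_k.$$
Since $d_k\le\|D\|_F$, the second inequality follows.

For the third, take $f=\phi_k/((x-x_\ell)(x-x_{\ell+1}))$ and $z=(x_\ell+x_{\ell+1})/2$. The $k$-point Gauss rule is exact for $f^2$ and $(x-z)^2f^2$, and only the nodes $x_\ell$ and $x_{\ell+1}$ contribute. Finally, some gap between the nodes is at most $2\nu/(k-1)$. ∎

So the worst-case condition number grows polynomially in $k$ if and only if $\nu d_k$ does.

Below, Jacobi, Laguerre and Hermite refer to the normalized weights $(1-x)^a(1+x)^b$ on $[-1,1]$ with fixed $a,b>-1$, $e^{-x}$ on $[0,\infty)$, and $e^{-x^2}$ on $\mathbb R$.

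**Corollary 2.** *The number $\kappa_k$ has exact order $k^2$ for Jacobi and Laguerre polynomials, and exact order $k$ for Hermite polynomials.*

*Proof.* In the three cases $\nu$ has order $1$, $k$ and $k^{1/2}$.

For Jacobi weights $d_k=\mathcal O(k^2)$ [13, Sec. 7]. The Laguerre identity $\phi_j'=-\sum_{i<j}\phi_i$ gives $d_k\le k$. The Hermite identity $\phi_j'=\sqrt{2j}\,\phi_{j-1}$ gives $d_k=\sqrt{2k}$. The upper bounds now follow from $\kappa_k\le2\nu d_k$.

The two largest Jacobi zeros are $\mathcal O(k^{-2})$ apart, and the two smallest Laguerre zeros are $\mathcal O(k^{-1})$ apart [16, Sec. 8.1]. Together with $\kappa_k\ge k-1$, this gives the lower bounds. ∎

**Remark 1.** Suppose the support of $\mu$ lies in $[z-r,z+r]$ and $z$ is an isolated point of it. The test polynomials $(1-(x-z)^2/r^2)^m$ show that $\kappa_k$ grows exponentially. Theorem 1 and Corollary 1 are unaffected by this.

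## 5. The Row-Wise Recurrence

The Bartels–Stewart substitution [2] proposed in [14, Sec. 7] solves $\mathcal A(Y)=C'$ without using block-symmetry. In our notation it reads
$$Y_{i-1,j}=\frac{C'_{ij}+(\beta_j-\beta_i)Y_{ij}+\alpha_{j-1}Y_{i,j-1}+\gamma_{j+1}Y_{i,j+1}-\gamma_{i+1}Y_{i+1,j}}{\alpha_{i-1}}\tag{7}$$
for $i=k,\dots,1$ and **all** $0\le j\le k-1$. Our statements concern this recurrence, regardless of how $X$ is obtained afterwards.

Let $\Pi$ delete the row with index $0$, and put
$$\mathcal T(Z)=\Pi\,\mathcal A(Z)E.$$
Then (7) inverts $\mathcal T$. If $\hat Y=Y+\Delta$ is its computed output, the local errors form the array $\mathcal T(\Delta)$. The residual in the Sylvester equation is $\mathcal A(\Delta)$.

Let $\omega_\ell=1/\sum_{j<k}\phi_j(x_\ell)^2$ be the Gauss weights, $\omega=\min_\ell\omega_\ell$, and $\alpha_{\min}=\min_{j<k}|\alpha_j|$.

**Theorem 3 (Error Growth of the Row-Wise Recurrence).** *In every orthonormal basis:*

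1. $\displaystyle\max_{\Delta\ne0}\frac{\|\mathcal A(\Delta)E\|_F}{\|\mathcal T(\Delta)\|_F}=\omega^{-1/2}.$
2. *In the operator norm induced by the Frobenius norm,*
$$\frac{\omega^{-1/2}}{2\nu}\le\|\mathcal T^{-1}\|\le\frac{\omega^{-1/2}}{\tau_k}.$$
3. *There are $P$, $v$ and rounding errors permitted by the standard model for which (7) gives*
$$\frac{\|\hat Y-Y\|_F}{\|Y\|_F}\ge\frac1{5k}\min\big\{1,\ u\,\alpha_{\min}\|\mathcal T^{-1}\|\big\}.$$

*Proof.* We may take $n=1$.

1. For real $z$, the vectors $f=(M-zE)g$ are exactly the polynomials of degree at most $k$ that vanish at $z$. So $f_1,\dots,f_k$ are arbitrary, and $f_0=-\sum_{i=1}^kf_i\phi_i(z)$. The Cauchy–Schwarz inequality and its equality case give
$$\max_{g\neq0}\frac{\|(M-zE)g\|_2^2}{\|\Pi(M-zE)g\|_2^2}=\sum_{i=0}^k\phi_i(z)^2.\tag{8}$$
At $z=x_\ell$ the right side is $1/\omega_\ell$.

Write $J=U\operatorname{diag}(x_\ell)U^T$ with $U$ orthogonal, and let $g_\ell$ be the columns of $\Delta U$. Since $\mathcal A(\Delta)E=M\Delta-E\Delta J$, the columns of $\mathcal A(\Delta)EU$ are $(M-x_\ell E)g_\ell$. Those of $\mathcal T(\Delta)U$ are $\Pi(M-x_\ell E)g_\ell$. The $g_\ell$ can be chosen independently, so (8) proves the claim.

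2. The same columns show that $\tau_k\|\Delta\|_F\le\|\mathcal A(\Delta)E\|_F\le2\nu\|\Delta\|_F$. Now apply part 1.

3. Take $w=(1,\dots,1)^T$ and $P(\lambda)=w(\lambda)+t\phi_k(\lambda)$. As $t\to0$ we have $Y\to ww^T$. Fix $t\ne0$ so that all entries of $Y$ lie in $[3/4,5/4]$. Choose $\Delta$ with
$$\|\Delta\|_F=\|\mathcal T^{-1}\|\,\|\mathcal T(\Delta)\|_F=\tfrac14\min\{1,u\,\alpha_{\min}\|\mathcal T^{-1}\|\}.$$
The entries of $\hat Y=Y+\Delta$ are at least $1/2$. Those of $\mathcal T(\Delta)$ have modulus at most $u\alpha_{\min}/4$.

Let all operations be exact except the division in (7), whose relative error $\delta_{ij}$ is defined by
$$\frac{\delta_{ij}}{1+\delta_{ij}}=\frac{\mathcal T(\Delta)_{ij}}{\alpha_{i-1}\hat Y_{i-1,j}}.$$
The right side has modulus at most $u/2$, so $|\delta_{ij}|\le u$. By induction over the rows, (7) returns $\hat Y$. It remains to note that $\|Y\|_F\le5k/4$. ∎

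**Corollary 3.** *For the classical bases the two growth factors are as follows. The polynomial entries are exact orders.*

| Basis | $\kappa_k$ | $\omega^{-1/2}$ |
|---|---|---|
| Jacobi | $k^2$ | $k^{1+\max\{a,b,-1/2\}}$ |
| Laguerre | $k^2$ | $\exp(2k+\mathcal O(k^{1/3}))$ |
| Hermite | $k$ | $\exp(k+\mathcal O(k^{1/3}))$ |

*In the last two cases $\|\mathcal T^{-1}\|$ has the same exponential form as $\omega^{-1/2}$.*

*Proof.* The Jacobi weights are given in [16, Sec. 15.3].

The Gauss rule underestimates $\int e^{tx}d\mu$, because the Hermite interpolant of $e^{tx}$ at the nodes lies below $e^{tx}$. Hence $\omega_ke^{tx_k}\le\int e^{tx}d\mu$. Choosing $t=1-1/x_k$ and $t=2x_k$, respectively, gives
$$\omega_k\le e\,x_ke^{-x_k}\quad\text{(Laguerre)},\qquad\omega_k\le e^{-x_k^2}\quad\text{(Hermite)}.\tag{9}$$
Conversely, on the support of $\mu$ we have $|\phi_j(x)|\le e^{x/2}$ and $|\phi_j(x)|\le1.09\,e^{x^2/2}$, respectively [1, Sec. 22.14]. So $1/\omega\le ke^{x_k}$ and $1/\omega\le1.2\,ke^{x_k^2}$.

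Finally, $x_k=4k+\mathcal O(k^{1/3})$ for Laguerre polynomials and $x_k^2=2k+\mathcal O(k^{1/3})$ for Hermite polynomials [16, Thm. 6.32]. The last claim follows from Theorem 3.2 and Corollary 2. ∎

One might hope that these large errors merely turn one linearization into another. The next result shows that they do not, even for a pencil with perfectly conditioned eigenvalues.

**Proposition 2.** *In the Laguerre basis let $n=1$, $P=k(\phi_{k-1}-\phi_k)$ and $w=\phi_{k-1}$. Then $P(0)=0$ and $\mathcal L_{P,v}=\lambda I+Y$, with $Y$ symmetric and tridiagonal. Suppose (7) is carried out exactly, except for one relative error $\delta$ in $Y_{k-2,k-1}$. For fixed $k$ and $\delta\to0$,*
$$\sigma_{\min}(\hat Y)=c_k|\delta|+\mathcal O(\delta^2),\qquad c_k=\frac{(k-1)^2}{k^3}\Big|k^2+\sum_{\ell=1}^k\phi_k'(x_\ell)\Big|.$$
*As $k\to\infty$, $c_k=\exp(2k+\mathcal O(k^{1/3}))$.*

*Proof.* Here $\alpha_j=-(j+1)$, $\beta_j=2j+1$, $\gamma_j=-j$ and $\phi_j(0)=1$. Let $e$ be the unit vector with index $k-1$. The three-term recurrence shows that $X=I$ and $Y=kee^T-J$ satisfy (1). The matrix $Y$ is unreduced tridiagonal with zero row sums. So the vector of ones spans its kernel, and $\Delta=\hat Y-Y$, which is linear in $\delta$, satisfies
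$$\sigma_{\min}(\hat Y)=|\Delta(0,0)|/k+\mathcal O(\delta^2).$$

Since $Y_{k-2,k-1}=k-1$, the only nonzero entry of $\mathcal T(\Delta)$ is $-(k-1)^2\delta$, in position $(k-1,k-1)$. Apply $\mathcal T(\Delta)$ to the eigenvector $(\phi_j(x_\ell))_{j<k}$ of $J$. This determines $(x-x_\ell)\Delta(x,x_\ell)$ up to an additive constant, which is fixed by setting $x=x_\ell$:
$$(x-x_\ell)\Delta(x,x_\ell)=-(k-1)^2\delta\,\phi_{k-1}(x_\ell)\big(\phi_{k-1}(x)-\phi_{k-1}(x_\ell)\big).$$

The identity $x\phi_k'=k(\phi_k-\phi_{k-1})$ shows that the $\ell$-th Lagrange polynomial for the nodes $x_1,\dots,x_k$ has the value $1/(k\phi_{k-1}(x_\ell))$ at $0$. Set $x=0$ above and interpolate in the second variable. Using $\sum1/x_\ell=-\phi_k'(0)=k$, we obtain
$$\Delta(0,0)=\frac{(k-1)^2\delta}{k}\sum_\ell\frac{1-\phi_{k-1}(x_\ell)}{x_\ell}=\frac{(k-1)^2\delta}{k^2}\Big(k^2+\sum_\ell\phi_k'(x_\ell)\Big).$$
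This is the formula for $c_k$.

For the asymptotics, we have $|\phi_k'(x_\ell)|\le ke^{x_\ell/2}$ for all $\ell$. The classical formula $\omega_k=1/(x_k\phi_k'(x_k)^2)$ and (9) give
$$|\phi_k'(x_k)|\ge \frac{\exp((x_k-1)/2)}{x_k}.$$
By [16, Thm. 6.32], the gap $x_k-x_{k-1}$ has order $k^{1/3}$. Hence the term $\ell=k$ dominates all others together, and $c_k=\exp(x_k/2+\mathcal O(\log k))$. ∎

Every linearization of this $P$ is singular at $\lambda=0$. So the computed pencil is at distance at least $\sigma_{\min}(\hat Y)$ from all of them, whatever its leading coefficient is. The tabulated Gauss–Laguerre nodes and weights give $c_{20}\approx4\cdot10^{11}$. For the same data, Theorem 2 bounds the relative error of (3) and (4) by $\mathcal O(k^2u)$.

**Remark 2.** Half of the output of (7) remains accurate. The blocks $Y_{ij}$ with $j\le i$ depend only on one another. Overwrite the other block triangle by copies of them, and call the result $\check Y$. The argument for (5) applies to $\mathcal A(\check Y)-C'$, so Theorem 2.1 gives
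$$\|\check Y-Y\|_F\le c\,u\,\kappa_k\big(\|\check Y\|_F+\|v\|_2\|P\|\big)$$
with an absolute constant $c$.

**Remark 3.** A separate loss can occur if $X$ is recovered from $Y$ by substitution in the rows $1,\dots,k$ of $MX=pw^T-EY$. By (8) with $z=0$, local errors in this step can reappear in the residual multiplied by $(\sum_{i\le k}\phi_i(0)^2)^{1/2}$. This grows exponentially for Chebyshev polynomials on a compact interval not containing $0$. Formulas (3) and (4) avoid this step.

## 6. A Note on Other Polynomial Bases

For a general degree-graded basis, as in [5, Sec. 9], the matrix $M$ is upper Hessenberg. The equations with $i<j$ still form a triangular system for a block-symmetric $X$, and the residual is still block-skew-symmetric. Each sum now has $\mathcal O(k)$ terms. So for $ku$ sufficiently small, Theorem 1 holds with constants of size $\mathcal O(k)$.

The monomials are orthonormal on the unit circle, and the proof of Theorem 2 applies to them once $z$ ranges over $\mathbb C$. The matrix $(M-zE)^*(M-zE)$ is tridiagonal Toeplitz with smallest eigenvalue $1+|z|^2-2|z|\cos\frac{\pi}{k+1}$. Its minimum is attained at a real $z$, and we get $\kappa_k=1/\sin\frac{\pi}{k+1}$.

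## 7. Conclusion

The two known constructions of $\mathbb{DM}(P)$ differ in which equations of an overdetermined system they enforce. In the block-symmetric recurrence, every unused equation is trivial or the mirror image of a used one. This gives small residuals in all three-term bases. In orthonormal bases it also gives a forward error bound of the size of the worst-case condition number. The row-wise recurrence leaves one block row of equations unenforced, and in orthonormal bases the smallest Gauss weight measures the resulting loss. The loss is polynomial for Jacobi polynomials and exponential for Hermite and Laguerre polynomials.

## References

[1] M. Abramowitz, I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.

[2] R. H. Bartels, G. W. Stewart, Solution of the matrix equation $AX+XB=C$, Comm. ACM 15 (1972) 820–826.

[3] F. M. Dopico, P. W. Lawrence, J. Pérez, P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, Numer. Math. 140 (2018) 373–426.

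[4] R. Eising, Between controllable and uncontrollable, Systems Control Lett. 4 (1984) 263–264.

[5] H. Faßbender, P. Saltenberger, On vector spaces of linearizations for matrix polynomials in orthogonal bases, Linear Algebra Appl. 525 (2017) 59–83; arXiv:1609.09493.

[6] W. Gautschi, Is the recurrence relation for orthogonal polynomials always stable?, BIT 33 (1993) 277–284.

[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[8] N. J. Higham, R.-C. Li, F. Tisseur, Backward error of polynomial eigenproblems solved by linearization, SIAM J. Matrix Anal. Appl. 29 (2007) 1218–1241.

[9] N. J. Higham, D. S. Mackey, N. Mackey, F. Tisseur, Symmetric linearizations for matrix polynomials, SIAM J. Matrix Anal. Appl. 29 (2006) 143–159.

[10] N. J. Higham, D. S. Mackey, F. Tisseur, The conditioning of linearizations of matrix polynomials, SIAM J. Matrix Anal. Appl. 28 (2006) 1005–1028.

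[11] P. W. Lawrence, M. Van Barel, P. Van Dooren, Backward error analysis of polynomial eigenvalue problems solved by linearization, SIAM J. Matrix Anal. Appl. 37 (2016) 123–144.

[12] D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Vector spaces of linearizations for matrix polynomials, SIAM J. Matrix Anal. Appl. 28 (2006) 971–1004.

[13] G. Mastroianni, V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, Constr. Approx. 16 (2000) 37–71.

[14] Y. Nakatsukasa, V. Noferini, A. Townsend, Vector spaces of linearizations for matrix polynomials: a bivariate polynomial approach, SIAM J. Matrix Anal. Appl. 38 (2017) 1–29; arXiv:1610.01859.

[15] V. Noferini, L. Robol, R. Vandebril, Structured backward errors in linearizations, arXiv:1912.04157.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
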